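# Exact Multi-Step Constraint Tightening with Bounded Conservatism for Online Learning Based Risk-Averse Stochastic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies Model Predictive Control (MPC) of linear systems whose disturbance distribution is learned online and whose states must satisfy distributionally robust Conditional Value-at-Risk (CVaR) constraints. The constraint tightening theorem of Ning and You (2021) applies the learned ambiguity set to the last disturbance of a prediction and treats all earlier ones as worst case. We extend the theorem, still as an equivalence, to any number of disturbances with time-varying and history-dependent distributions. We then prove that, when the learned moments are correct, the tightening exceeds the true CVaR at level $\varepsilon\le1/2$ by at most $b(1+2\ln(1/\varepsilon))$, where $b$ bounds the effect of a *single* disturbance. This order is optimal. By comparison, the excess over $q$ comparable disturbances grows like $q$ for the tube and like $\sqrt q$ for Cantelli and Bernstein tightenings. The proof rests on a new two-sided comparison between martingales and functions of one Gaussian variable. The tightening can be approximated from above by semidefinite programs, while its exact evaluation is #P-hard. A risk-preserving update scheme yields recursive feasibility, stability and closed-loop CVaR guarantees.

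## 1. Introduction

Stochastic MPC keeps the nominal prediction away from the constraint boundary by a margin, called the back-off. An unnecessarily large back-off shrinks the feasible region and can make it empty. When the disturbance distribution is only partly known, the back-off must protect against every distribution in an ambiguity set.

Existing methods fall roughly into two groups. The first conditions each constraint on the preceding state, so that all but the last disturbance are covered by a robust tube (Kouvaritakis et al., 2010). Ning and You (2021) gave an exact tightening of this kind for an ambiguity set that combines a polytopic support with the moments of learned mixture components. Wu and Ning (2025) treated state-dependent mixtures, again with distributional information for one disturbance only.

The second group constrains the distribution of the accumulated error, often through indirect feedback (Hewing et al., 2020; Schießl et al., 2026). Under ambiguity, the error is commonly summarized by its mean and covariance (Van Parys et al., 2016) or by exponential moments (Nemirovski & Shapiro, 2006). Sun et al. (2026) recently obtained closed-loop CVaR guarantees for Gelbrich ambiguity sets on the mean and covariance. Such summaries do not give the exact risk for a set with mixture and support information. Exact propagation is available for Wasserstein balls of whole disturbance trajectories (Aolaritei et al., 2023), which is a different uncertainty model.

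Online learning raises a further difficulty. Stamouli et al. (2022) learn the statistics of a fixed distribution. Ning and You allow the distribution to vary and preserve feasibility by rejecting some updates. With several random disturbances per constraint, feasibility is not enough: an update can invalidate the risk bound even if every learned set is correct (Section 5.2).

There are thus three challenges: to find the exact multi-step back-off, to determine how conservative it is, and to update it safely. Our contributions are as follows:

- An exact tightening for any window of $d$ disturbances, which reduces to Theorem 1 of Ning and You for $d=1$ (Theorem 1);
- A closed-form back-off, and a bound of optimal order on the conservatism that does not depend on the window length (Theorem 2);
- A semidefinite approximation with a guaranteed error, and a hardness result for exact evaluation (Proposition 2);
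- An update scheme with recursive feasibility, stability and closed-loop risk guarantees (Theorems 3 and 4).

Theorem 1 combines two known tools, robust dynamic programming (Iyengar, 2005) and state augmentation for CVaR (Bäuerle & Ott, 2011). The main new ingredient is the martingale comparison behind Theorem 2. Bounds with the exact Gaussian leading term are known for independent summands (Rio, 2017; Austern & Mackey, 2022). For martingales, the inequalities of Freedman (1975) and Bentkus (2004) do not have this leading term, and the Berry–Esseen rate contains an unavoidable logarithm (Bolthausen, 1982). To our knowledge, Proposition 1 is the first martingale bound for CVaR that avoids both losses.

Section 2 states the problem. Section 3 develops the tightening and the controller, and Section 4 gives the closed-loop properties. Examples and conclusions follow in Sections 5 and 6. Proofs are in the appendices.

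*Notation:* $\oplus$ and $\ominus$ are the Minkowski sum and Pontryagin difference, $[H]_i$ is row $i$ of $H$, $\bullet$ is the Frobenius product, and $s^+=\max(s,0)$. Empty sums are zero. $Z$ is a standard normal variable independent of everything else.

## 2. Problem setup and preliminaries

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=Kx_k+c_k,\tag{1}$$
where $x_k\in\mathbb R^n$ and $\Phi=A+BK$ is Schur stable. The input must lie in a polytope $\mathbb U$. Each row of $Hx\le h$ is imposed as a risk constraint.

**Assumption 1.** The state is measured. Hence the information $\mathcal F_k$ available at time $k$ includes $w_0,\dots,w_{k-1}$.

**Assumption 2.** The disturbance lies in a polytope $\mathbb W=\{w\mid Ew\le f\}$ containing the origin.

**Definition 1** (Rockafellar & Uryasev, 2000). For $\varepsilon\in(0,1)$,
$$\mathrm{CVaR}_\varepsilon(X)=\min_{\beta\in\mathbb R}\{\beta+\varepsilon^{-1}\mathbb E(X-\beta)^+\}.\tag{2}$$

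This is the average of the upper $\varepsilon$-fraction of the quantiles of $X$. In particular, $\mathrm{CVaR}_\varepsilon(X)\le0$ implies $\mathbb P(X>0)\le\varepsilon$.

**Definition 2.** An *ambiguity set* is a nonempty convex set of distributions on $\mathbb W$. A *mixture set* is an ambiguity set $\sum_{j=1}^m\gamma_j\mathcal D(\mu_j,\Sigma_j)$. Here $\gamma$ is a probability vector, $\mu_j\in\mathbb W$, $\Sigma_j\succeq0$, and $\mathcal D(\mu,\Sigma)$ consists of the distributions on $\mathbb W$ with mean $\mu$ and covariance $\preceq\Sigma$.

Mixture sets are the sets that Ning and You learn with a Dirichlet process model. A *forecast* assigns an ambiguity set $\mathcal D_t$ to each future time $t$. It may repeat the current learned set, or enlarge it to allow for drift.

**Definition 3.** A joint distribution of consecutive disturbances is *admissible* if the conditional distribution of each $w_t$, given its predecessors, lies in $\mathcal D_t$ almost surely.

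Independence is not assumed.

Place the time origin at the instant of prediction and fix the planned inputs $c_t$. Let $z_0=x_0$ and $z_{t+1}=\Phi z_t+Bc_t$. Fix a row $i$ with risk level $\varepsilon$, a target time $T\ge1$, and a window length $d\in\{1,2,\dots,\infty\}$. Suppressing $i$ and $T$ in the notation, put
$$T_0=(T-d)^+,\qquad a_t^\top=[H]_i\Phi^{T-1-t},\qquad \rho_t=\max_{w\in\mathbb W}a_t^\top w,\qquad S=\sum_{t=T_0}^{T-1}a_t^\top w_t.$$
The risk constraint is
$$\mathrm{CVaR}_\varepsilon\big([H]_ix_T-[h]_i\big)\le0\tag{3}$$
for all fixed $w_0,\dots,w_{T_0-1}\in\mathbb W$ and all admissible distributions of $w_{T_0},\dots,w_{T-1}$.

For $d=1$, this is the constraint of Ning and You. A larger $d$ conditions on older information and gives a weaker requirement. The choice $d=\infty$ conditions only on the initial information, as indirect feedback does. Every choice bounds the violation probability at time $T$ by $\varepsilon$.

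## 3. Multi-step risk-averse stochastic MPC

### 3.1. Exact constraint tightening for an arbitrary window

Define functions of one real variable by
$$V_T(s)=s^+,\qquad V_t=\mathcal T_tV_{t+1},\qquad(\mathcal T_tV)(s)=\sup_{\mathbb P\in\mathcal D_t}\mathbb E_{\mathbb P}V(s+a_t^\top w),\tag{4}$$
and let
$$\eta=\min_\beta\{\beta+\varepsilon^{-1}V_{T_0}(-\beta)\}.\tag{5}$$

**Theorem 1** (Constraint tightening). The number $\eta$ is the supremum of $\mathrm{CVaR}_\varepsilon(S)$ over admissible distributions. Constraint (3) holds if and only if
$$[H]_iz_T\le[h]_i-\eta-\sum_{t=0}^{T_0-1}\rho_t.\tag{6}$$
The total back-off in (6) is nonincreasing in $d$.

The proof is in Appendix A.

**Remark 1.** For $d=1$ and a mixture set, $\eta$ is the value of program (20) of Ning and You, and the sum in (6) is the support function of their tube. For a time-invariant forecast, one run of (4) serves all target times, since $a_t$ depends only on $T-t$.

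### 3.2. A horizon-free bound on the conservatism

Let $y_\varepsilon$ satisfy $\mathbb P(Z>y_\varepsilon)=\varepsilon$, and put
$$\kappa_\varepsilon=\mathbb E[Z\mid Z>y_\varepsilon],\qquad\theta_\varepsilon=\mathbb E\big[Z|Z|\ \big|\ Z>y_\varepsilon\big].$$
For $\varepsilon\le1/2$, integration by parts and the standard bound $y_\varepsilon\le\kappa_\varepsilon\le\sqrt{2\ln(1/\varepsilon)}$ give
$$\theta_\varepsilon=1+y_\varepsilon\kappa_\varepsilon\le1+2\ln(1/\varepsilon).$$
For $b>0$ and $\tau\ge0$, define the odd nondecreasing functions
$$\Gamma^+_\tau(y)=\tau y+\tfrac b2\,y|y|,\qquad\Gamma^-_\tau(y)=\int_0^y(\tau-b|r|)^+\,dr.\tag{7}$$

**Proposition 1** (Martingale comparison). Let $M=\xi_1+\dots+\xi_q$ be a sum of martingale differences with $|\xi_t|\le b$. Let $\langle M\rangle$ be the sum of their conditional variances, and let $\sigma\ge0$ be a constant.

(a) If $\langle M\rangle\le\sigma^2$ almost surely, then $\mathbb E(M-\beta)^+\le\mathbb E(\Gamma_\sigma^+(Z)-\beta)^+$ for all $\beta$, and
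$$\mathrm{CVaR}_\varepsilon(M)\le\kappa_\varepsilon\sigma+\tfrac b2\theta_\varepsilon.$$

(b) If $\langle M\rangle=\sigma^2$ almost surely, then $\mathbb E(M-\beta)^+\ge\mathbb E(\Gamma_\sigma^-(Z)-\beta)^+$ for all $\beta$, and
$$\mathrm{CVaR}_\varepsilon(M)\ge\kappa_\varepsilon\sigma-\tfrac b2\theta_\varepsilon.$$

The proof is in Appendix B. The quadratic correction in (7) resembles Tusnády's inequality for the symmetric binomial distribution (Carter & Pollard, 2004).

To apply the proposition, choose $\nu_t$, $\sigma_t$ and $b>0$ such that, for every $t$ in the window and every $\mathbb P\in\mathcal D_t$,
$$\mathbb E_{\mathbb P}\,a_t^\top w\le\nu_t,\qquad\mathrm{Var}_{\mathbb P}(a_t^\top w)\le\sigma_t^2,\qquad\max_{w'\in\mathbb W}|a_t^\top(w'-\mathbb E_{\mathbb P}w)|\le b.\tag{8}$$
Put $\nu=\sum_t\nu_t$ and $\sigma^2=\sum_t\sigma_t^2$, summing over the window. One $b$ works for all $T$ and $d$, namely $\operatorname{diam}(\mathbb W)\max_{l\ge0}\|[H]_i\Phi^l\|$. For a mixture set, take
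$$\nu_t=\sum_j\gamma_ja_t^\top\mu_j,\qquad\sigma_t^2=\sum_j\gamma_j\big(a_t^\top\Sigma_ja_t+(a_t^\top\mu_j-\nu_t)^2\big).$$

**Theorem 2** (Bounded conservatism).

(a) For every window length,
$$\eta\le\bar\eta:=\nu+\kappa_\varepsilon\sigma+\tfrac b2\theta_\varepsilon.\tag{9}$$

(b) Let $\mathbb P^*$ be admissible. Suppose that the conditional means and the conditional variances of the terms of $S$ add up to constants $\nu_*$ and $\sigma_*^2$, as they do for independent disturbances. Let $\eta_*$ be $\mathrm{CVaR}_\varepsilon(S)$ under $\mathbb P^*$. Then
$$0\le\eta-\eta_*\le\bar\eta-\eta_*\le(\nu-\nu_*)+\kappa_\varepsilon(\sigma-\sigma_*)+b\,\theta_\varepsilon.\tag{10}$$

(c) The order of the last term is optimal. For arbitrarily small $\varepsilon$, there are a one-component mixture set and an independent $\mathbb P^*$ with $\nu_*=\nu$, $\sigma_*=\sigma$ and $\eta-\eta_*\ge\frac b2\ln(1/\varepsilon)$.

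The proof is in Appendix C.

**Remark 2.** The first two terms on the right of (10) vanish when the learned moments are correct. Ignorance of the distribution and of its temporal dependence then costs at most $b\theta_\varepsilon$. The Cantelli and Bernstein back-offs are
$$\nu+\sigma\sqrt{(1-\varepsilon)/\varepsilon}\qquad\text{and}\qquad\nu+\sigma\sqrt{2\ln(1/\varepsilon)}+\tfrac b3\ln(1/\varepsilon).\tag{11}$$
Both coefficients of $\sigma$ are strictly larger than $\kappa_\varepsilon$. By (9), their excess therefore grows linearly in $\sigma$. If $S$ has $q$ comparable nondegenerate terms, as when the closed loop has a time constant of $q$ samples, this excess has order $\sqrt q$. The excess of the tube has order $q$.

### 3.3. Computation of the tightening

The controller needs only upper solutions of (4).

**Definition 4.** A *certificate* for a forecast is a sequence of continuous functions with $U_T(s)\ge s^+$ and $U_t\ge\mathcal T_tU_{t+1}$ for the remaining times $t$ of the window.

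The functions $V_t$ form the smallest certificate. Appendix B shows that the explicit functions
$$U_t(s)=\mathbb E\Big(s+\sum_{r=t}^{T-1}\nu_r+\Gamma^+_{\tau_t}(Z)\Big)^+,\qquad\tau_t^2=\sum_{r=t}^{T-1}\sigma_r^2,\tag{12}$$
form another. Used in (5), they give $\bar\eta$. For short windows, where the mixture structure matters most, the exact value can be approximated as follows.

**Proposition 2.** Suppose the forecast consists of mixture sets with at most $m$ components. Let $q=T-T_0$ and $\Lambda=\sum_{t=T_0}^{T-1}\max_{w\in\mathbb W}|a_t^\top w|$.

(a) For any integer $n_g\ge1$, one obtains a certificate by solving $q(2n_g+1)$ semidefinite programs, each with at most $m(2n_g+2)$ linear matrix inequalities of order $n+1$. Its value $\hat\eta$ in (5) satisfies
$$\eta\le\hat\eta\le\eta+\frac{q\Lambda}{4\varepsilon n_g}.$$

(b) Computing $\eta$ to within $2^{-n-3}$ is #P-hard, even for $m=1$ and $\varepsilon=1/2$.

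The proof is in Appendix D. Thus accuracy $\delta$ needs programs of total size polynomial in $1/\delta$. Running time polynomial in the input length and $\log(1/\delta)$ is impossible unless all #P problems can be solved in polynomial time.

### 3.4. The MPC algorithm with a risk-preserving update scheme

From now on, time is counted from the start of operation. For each row $i$ and target $T$, the controller keeps a *record* $(U,\beta,\pi)$. It consists of a certificate and two numbers, whose sum $\beta+\pi$ is the back-off for the window. Initial records satisfy $\varepsilon\pi=U_{T_0}(-\beta)$. With $U=V$ and the minimizing $\beta$, the back-off is $\eta$.

Let $S_k=\sum_{t=T_0}^{k-1}a_t^\top w_t$ be the part of $S$ observed by time $k$. Given a horizon $N$ and a weight $\Psi\succ0$, the problem at time $k$ is
$$
\begin{aligned}
J_k=\min\ &\sum_{l=0}^{N-1}c_{l|k}^\top\Psi c_{l|k}\\
\text{s.t. }&z_{0|k}=x_k,\quad z_{l+1|k}=\Phi z_{l|k}+Bc_{l|k},\quad c_{l|k}=0\ \ (l\ge N),\\
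&Kz_{l|k}+c_{l|k}\in\mathbb U\ominus K\textstyle\bigoplus_{j=0}^{l-1}\Phi^j\mathbb W\quad(l\ge0),\\
&[H]_iz_{T-k|k}-S_k+\sum_{t=k}^{T_0-1}\rho_t+\beta+\pi\le[h]_i\quad(\text{all }i,\ T>k).
\end{aligned}\tag{13}
$$
The constraints beyond the horizon act as a terminal set. At $k=0$ with exact records, the last line is (6).

The *candidate solution* at time $k\ge1$ is the previous optimal sequence shifted by one step. A record may be replaced by $(U',\beta',\pi')$, built from a new forecast, if both of the following hold.

- **(R1)** If $k\le T_0$, then $\varepsilon\pi'=U'_{T_0}(-\beta')$. If $k>T_0$, then $\pi'=\pi$ and $U'_k(S_k-\beta')\le U_k(S_k-\beta)$.
- **(R2)** The candidate solution satisfies the constraint for $(i,T)$ with the new record.

Condition (R2) is the safe update test of Ning and You, applied to each constraint separately. It holds automatically if the back-off does not increase. Condition (R1) ensures that an update inside the window does not raise the remaining risk. Related conditional budgets for chance constraints with known distributions appear in Wang and Gros (2021) and Bartos et al. (2025).

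**Algorithm.** Initialize the records and repeat the following for $k=0,1,\dots$

1. Solve (13) and apply $u_k=Kx_k+c^*_{0|k}$.
2. Measure $x_{k+1}$, recover $w_k$, and update the forecast.
3. Replace any chosen records for which (R1) and (R2) hold at time $k+1$.

All choices at time $k$ are $\mathcal F_k$-measurable.

## 4. The theoretical properties of the multi-step risk-averse stochastic MPC

Feasibility and stability do not depend on the quality of the forecasts.

**Theorem 3** (Recursive feasibility and stability). Suppose (13) is feasible at $k=0$. For every disturbance sequence in $\mathbb W$ and every sequence of forecasts, it remains feasible and $u_k\in\mathbb U$. Moreover, the distance from $x_k$ to $R_\infty=\operatorname{cl}\bigoplus_{j\ge0}\Phi^j\mathbb W$ tends to zero.

No worst-case terminal set for the state constraints (Assumption 5 of Ning and You) is needed. The set $R_\infty$ may extend far outside $\{x\mid Hx\le h\}$.

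**Theorem 4** (Closed-loop risk). Suppose (13) is feasible at $k=0$, and fix $i$ and $T$. Assume that, for $T_0\le t<T$, the distribution of $w_t$ given $\mathcal F_t$ lies almost surely in the set $\mathcal D_t$ underlying the certificate held at time $t$. Then
$$\mathrm{CVaR}_\varepsilon\big([H]_ix_T-[h]_i\ \big|\ \mathcal F_{T_0}\big)\le0\quad\text{almost surely}.$$
In particular, $\mathbb P([H]_ix_T>[h]_i)\le\varepsilon$.

Both theorems are proved in Appendix E. The forecasts may depend on past disturbances, including those inside the window.

**Remark 3.** Problem (13) reduces to a finite quadratic program under the usual strict margins. Suppose that $KR_\infty\subset\operatorname{int}\mathbb U$ and that the initial total back-offs have upper limit below $[h]_i$ as $T\to\infty$. Update only records with $T-k\le L$. Appendix E gives $J_k\le J_0$, so $x_k$ is bounded independently of $L$. For all plans of cost at most $J_0$, both $z_{l|k}$ and the sum $S_k$ for target $k+l$ decay geometrically in $l$, uniformly in $k$. For large $L$, the constraints with $l>L$ can therefore be dropped without changing the optimizer.

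## 5. Numerical examples

The numbers below are evaluations of explicit formulas, not simulations.

### 5.1. Example with a multimodal disturbance and slow dynamics

Take a scalar system with $K=0$, $\mathbb W=[-1,1]$ and $\varepsilon=0.05$. The mixture has two equally weighted components with means $\pm0.5$ and variance bounds $0.11$. Then $b=1$, $\kappa_\varepsilon\approx2.063$, $\theta_\varepsilon\approx4.393$, and $\sigma\to0.6/\sqrt{1-\Phi^2}$ for $d=\infty$. The variance bounds are attainable, so both parts of Proposition 1 apply. The table lists the supremum over $T$ of each back-off.

| $\Phi$ | Ning and You ($d=1$) | Cantelli | Bernstein | Interval containing the exact value ($d=\infty$) |
|---|---|---|---|---|
| 0.9 | 10 | 6.00 | 4.37 | [0.64, 5.04] |
| 0.99 | 100 | 18.54 | 11.41 | [6.57, 10.97] |
| 0.999 | 1000 | 58.50 | 33.85 | [25.48, 29.88] |
| 0.9999 | 10000 | 184.94 | 104.85 | [85.31, 89.72] |

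The interval has constant width, and its right endpoint is the closed form (9). The first row shows that the closed form need not beat Bernstein's bound for fast dynamics. The exact value never exceeds any of the other three.

For $\Phi=0.99$ and the two constraints $\pm x\le11$, the first three tightenings are infeasible. Problem (13) is feasible from $x_0=0$ with zero input, provided $0\in\mathbb U$.

### 5.2. Example with a time-varying disturbance distribution

Let $\varepsilon=1/2$ and $S=X_0+X_1$, where $X_t=a_t^\top w_t\in[-1,1]$. The variable $X_0$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Initially, $X_1$ is known only to have conditional mean zero. This gives $\beta=0$ and $\eta=\pi=1$.

Suppose that $X_1=0$ when $X_0=1$, and that $X_1$ is a fair sign otherwise. In the first case, the learner correctly announces zero variance at time 1. Simply recomputing (5) then lowers the back-off to $\mathrm{CVaR}_{1/2}(X_0)=1/2$, which passes the feasibility test (R2).

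However, $S$ minus the resulting back-off equals $1/2$ with probability $1/4$, equals $0$ with probability $1/4$, and is negative otherwise. Its CVaR is $1/4>0$. Condition (R1) forbids this reduction. Had the same announcement followed $X_0=0$ or $X_0=-1$, it would have allowed back-offs of $1/2$ or $0$, respectively.

## 6. Conclusions

We extended exact distributionally robust CVaR tightening from one disturbance to any number of them. Beyond errors in the first two moments, its conservatism is of the order of one disturbance times $\ln(1/\varepsilon)$, and this order cannot be improved. The tightening can be updated online while retaining feasibility, stability and the risk guarantee. The results concern individual constraint rows, bounded disturbances and a fixed feedback gain, and hard input constraints are still tightened robustly.

## Appendix A. Proof of Theorem 1

We use the following form of the minimax theorem (Sion, 1958). If a function on a product of two convex sets, one of them compact, is separately continuous and convex–concave, then infimum and supremum can be exchanged.

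By induction, each $V_t$ is convex, nondecreasing and 1-Lipschitz. We claim that
$$\sup_{\mathbb P\text{ admissible}}\mathbb E_{\mathbb P}(s+S)^+=V_{T_0}(s).\tag{A.1}$$
Successive conditioning gives "$\le$".

For the converse, fix $\delta>0$ and partition $\mathbb R$ into intervals of length $\delta$. For each $t$ and each interval, choose a distribution that is $\delta$-optimal in (4) at the left endpoint. By the Lipschitz property, it is $3\delta$-optimal on the whole interval. Draw $w_t$ from the distribution assigned to the current value of $s+\sum_{r=T_0}^{t-1}a_r^\top w_r$. This defines an admissible distribution with value at least $V_{T_0}(s)-3(T-T_0)\delta$, which proves (A.1).

The admissible distributions form a convex set. Indeed, each conditional distribution of a mixture of two of them is a convex combination of their conditional distributions, and $\mathcal D_t$ is convex.

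With $\Lambda$ as in Proposition 2, $|S|\le\Lambda$. Hence $\beta$ can be restricted to $[-\Lambda,\Lambda]$ in (2) and (5). The objective in (2) is convex and continuous in $\beta$, and affine and weakly continuous in $\mathbb P$. The minimax theorem and (A.1) give $\sup_{\mathbb P}\mathrm{CVaR}_\varepsilon(S)=\eta$.

Now $[H]_ix_T=[H]_iz_T+\sum_{t<T_0}a_t^\top w_t+S$. Since CVaR commutes with adding constants, maximizing over the earlier disturbances gives (6).

Finally, if $T_0\ge1$, increasing $d$ by one moves time $T_0-1$ into the window. Since $V_{T_0-1}(s)\le V_{T_0}(s+\rho_{T_0-1})$, the value $\eta$ increases by at most $\rho_{T_0-1}$. This is the term removed from the sum in (6). If $T_0=0$, nothing changes. □

## Appendix B. Proof of Proposition 1

We replace the increments one at a time, as in Lindeberg's method, along a Gaussian interpolation. Step 1 is a pointwise estimate for the zero-bias transformation of Goldstein and Reinert (1997), proved directly.

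*Step 1: a covariance inequality.* Let $\zeta$ have mean zero and $|\zeta|\le b$. Let $F\in C^2$ and $\tilde F\in C^1$ satisfy $|F''|\le\tilde F'$. We show that
$$\big|\mathbb E[\zeta F(\zeta)]-\mathrm{Var}(\zeta)\,\mathbb EF'(\zeta)\big|\le b\,\mathbb E[\zeta\tilde F(\zeta)].\tag{B.1}$$

The expression inside the absolute value vanishes for affine $F$. On $[-b,b]$, $F(s)$ is an affine function plus $\int_{-b}^bF''(x)(s-x)^+dx$. The expression therefore equals
$$\int_{-b}^bF''(x)\,\mathrm{Cov}\big(\zeta^2-x\zeta,\mathbf 1_{\{\zeta>x\}}\big)\,dx.$$
For an independent copy $\zeta'$ of $\zeta$, the covariance equals
$$\mathbb E\big[(\zeta-\zeta')(\zeta+\zeta'-x)\mathbf 1_{\{\zeta'\le x<\zeta\}}\big].$$
On this event, $\zeta+\zeta'-x\in[\zeta',\zeta]\subset[-b,b]$. So the covariance has absolute value at most
$$b\,\mathbb E\big[(\zeta-\zeta')\mathbf 1_{\{\zeta'\le x<\zeta\}}\big]=b\,\mathbb E\big[\zeta\mathbf 1_{\{\zeta>x\}}\big].$$
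Multiplying by $\tilde F'(x)$ and integrating over $[-b,b]$ proves (B.1).

*Step 2: a differential inequality.* Let $\varphi\in C^2$ be convex, with $\varphi'$ and $\varphi''$ bounded. Fix $\tau>0$ and a sign. Write $\Gamma=\Gamma_\tau^\pm(Z)$ and $\dot\Gamma=\partial_\tau\Gamma_\tau^\pm(Z)$, and define
$$F(s)=\mathbb E[\dot\Gamma\,\varphi(s+\Gamma)],\qquad C(s)=\tau\,\mathbb E\varphi'(s+\Gamma).$$
We claim that
$$\pm(F'-C')\ge b\,|F''|.\tag{B.2}$$

For the plus sign, $\dot\Gamma=Z$. Gaussian integration by parts gives
$$F'(s)=\mathbb E[(\tau+b|Z|)\varphi''(s+\Gamma)]=C'(s)+b\,\mathbb E[|Z|\varphi''(s+\Gamma)].\tag{B.3}$$
Since $\varphi''\ge0$, the last expectation is at least $|F''(s)|$.

For the minus sign, $\dot\Gamma$ is $Z$ clipped to $[-\tau/b,\tau/b]$. The variable $Z-\dot\Gamma$ has mean zero. Both it and $\varphi'(s+\Gamma)-\varphi'(s)$ have the sign of $Z$ or vanish. Hence $\mathbb E[(Z-\dot\Gamma)\varphi'(s+\Gamma)]\ge0$. Integrating by parts and using $(\tau-b|Z|)^+=\tau-b|\dot\Gamma|$, we obtain
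$$F'(s)\le\mathbb E[Z\varphi'(s+\Gamma)]=C'(s)-b\,\mathbb E[|\dot\Gamma|\varphi''(s+\Gamma)]\le C'(s)-b|F''(s)|.$$
This proves (B.2).

Apply (B.1) with $\tilde F=\pm(F-C)/b$. It gives
$$\pm\big(\mathbb E[\zeta F(\zeta)]-\mathrm{Var}(\zeta)\mathbb EF'(\zeta)\big)\le\pm\big(\mathbb E[\zeta F(\zeta)]-\mathbb E[\zeta C(\zeta)]\big),$$
that is,
$$\pm\big(\mathbb E[\zeta C(\zeta)]-\mathrm{Var}(\zeta)\,\mathbb EF'(\zeta)\big)\le0.\tag{B.4}$$

*Step 3: one increment.* Let $\xi$ have mean zero, variance $v>0$ and $|\xi|\le b$. For $\tau\ge0$ and $\lambda\in[0,1]$, put
$$\tau(\lambda)=\sqrt{\tau^2+(1-\lambda^2)v},\qquad\Theta(\lambda)=\mathbb E\varphi\big(\lambda\xi+\Gamma^\pm_{\tau(\lambda)}(Z)\big).$$
By dominated convergence, $\Theta$ is continuous on $[0,1]$ and differentiable on $(0,1)$. Let $\zeta=\lambda\xi$, and take $F$ and $C$ at the parameter $\tau(\lambda)>0$. Since $\tau'(\lambda)=-\lambda v/\tau(\lambda)$,
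$$\lambda\tau(\lambda)\Theta'(\lambda)=\mathbb E[\zeta C(\zeta)]-\mathrm{Var}(\zeta)\,\mathbb EF'(\zeta).$$
By (B.4), $\pm\Theta'\le0$. Comparing $\lambda=1$ with $\lambda=0$ yields
$$
\begin{aligned}
\mathbb E\varphi\big(\xi+\Gamma^+_\tau(Z)\big)&\le\mathbb E\varphi\big(\Gamma^+_{\sqrt{\tau^2+v}}(Z)\big),\\
\mathbb E\varphi\big(\xi+\Gamma^-_\tau(Z)\big)&\ge\mathbb E\varphi\big(\Gamma^-_{\sqrt{\tau^2+v}}(Z)\big).
\end{aligned}\tag{B.5}
$$
These inequalities are trivial for $v=0$. They extend to $\varphi(s)=(s-\beta)^+$, which is a uniform limit of its mollifications.

*Step 4: the martingale.* Let $v_t$ be the conditional variance of $\xi_t$. Put $r_t=(\sigma^2-\sum_{j\le t}v_j)^{1/2}$, which is known at time $t-1$, and define
$$Q_t^\pm=\mathbb E_Z\big(\xi_1+\dots+\xi_t+\Gamma^\pm_{r_t}(Z)-\beta\big)^+.$$
Applied conditionally, (B.5) shows that $Q^+$ is a supermartingale and $Q^-$ is a submartingale.

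Jensen's inequality gives $Q_q^+\ge(M-\beta)^+$, so $\mathbb E(M-\beta)^+\le Q_0^+$. In case (b), $r_q=0$ and $\Gamma_0^-=0$, so $\mathbb E(M-\beta)^+=\mathbb EQ_q^-\ge Q_0^-$. These are the first assertions of (a) and (b).

By (2), the same comparisons hold for CVaR. Since $\Gamma_\sigma^\pm$ is odd and nondecreasing,
$$\mathrm{CVaR}_\varepsilon(\Gamma_\sigma^\pm(Z))=\varepsilon^{-1}\mathbb E\big[\Gamma_\sigma^\pm(Z)\mathbf 1_{\{Z>|y_\varepsilon|\}}\big].$$
The same formula applied to $Z$ and $Z|Z|$ gives $\kappa_\varepsilon$ and $\theta_\varepsilon$. For $y\ge0$, we have $\Gamma_\sigma^+(y)=\sigma y+by^2/2$ and $\Gamma_\sigma^-(y)\ge\sigma y-by^2/2$. The two CVaR bounds follow. □

*The certificate (12).* By (B.3), $\partial_\tau\mathbb E\varphi(s+\Gamma_\tau^+(Z))=F'(s)\ge0$. Thus $\mathbb E(s+\Gamma_\tau^+(Z))^+$ is nondecreasing in $s$ and in $\tau$. For $\mathbb P\in\mathcal D_t$, apply (B.5) to $\xi=a_t^\top(w-\mathbb E_{\mathbb P}w)$ and then use (8). This gives $\mathcal T_tU_{t+1}\le U_t$. Jensen's inequality gives $U_T(s)\ge s^+$.

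## Appendix C. Proof of Theorem 2

(a) Under an admissible distribution, $S$ is the sum of its conditional means plus a martingale sum $M$. By (8), the means add up to at most $\nu$, the increments of $M$ are bounded by $b$, and $\langle M\rangle\le\sigma^2$. Proposition 1(a) and Theorem 1 give (9).

(b) Under $\mathbb P^*$, $S=\nu_*+M$ with $\langle M\rangle=\sigma_*^2$. Proposition 1(b) gives $\eta_*\ge\nu_*+\kappa_\varepsilon\sigma_*-b\theta_\varepsilon/2$. Theorem 1 gives $\eta_*\le\eta$. Together with (9), these prove (10).

(c) Let $L$ be an even integer, $\varepsilon=e^{-L}$, $T=d=n>L$ and $p=L/n$. Take $[H]_i=e_1^\top$ and the nilpotent shift $\Phi$ with $e_1^\top\Phi^j=e_{j+1}^\top$ for $j<n$. Let $\mathbb W=[-1,1]^n$ and $\mathcal D_t=\mathcal D(0,p(1-p)I)$. Then (8) holds with $b=1$, $\nu_t=0$ and $\sigma_t^2=p(1-p)$.

Let all disturbance coordinates be independent centered Bernoulli($p$) variables. This distribution is admissible, and under it $S=Y-L$ with $Y$ binomial with parameters $n,p$. As $n\to\infty$,
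$$\mathbb P(Y=5L/2)\to e^{-L}\frac{L^{5L/2}}{(5L/2)!}.$$
By Stirling's formula, the fraction is asymptotic to $(2e/5)^{5L/2}/\sqrt{5\pi L}$, which tends to infinity with $L$. For large $L$, and then large $n$, we therefore have $\mathbb P(S\ge3L/2)>\varepsilon$. Hence $\eta\ge3L/2$.

Let $\mathbb P^*$ be the distribution of the negated disturbances. It is admissible, has $\nu_*=\nu$ and $\sigma_*=\sigma$, and satisfies $S\le L$. Thus $\eta-\eta_*\ge L/2$. □

## Appendix D. Proof of Proposition 2

(a) The case $\Lambda=0$ is trivial. Otherwise, let $\mathcal IV$ interpolate $V$ linearly at the nodes $j\Lambda/n_g$, $|j|\le n_g$. Extend it with slope 0 on the left and slope 1 on the right. Define
$$\hat V_T(s)=s^+,\qquad\hat V_t=\mathcal I\mathcal T_t\hat V_{t+1}.$$

Both operators are monotone and commute with adding constants. Both preserve the class of convex functions with slopes in $[0,1]$, and $\mathcal IV\ge V$ on this class. Hence $\hat V$ is a certificate and $\hat V_t\ge V_t$.

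The exact $V_t$ vanishes on $(-\infty,-\Lambda]$ and has slope 1 on $[\Lambda,\infty)$. Between two nodes, a chord exceeds it by at most a quarter of the spacing. So $\mathcal IV_t\le V_t+\Lambda/(4n_g)$. Induction gives $\hat V_{T_0}\le V_{T_0}+q\Lambda/(4n_g)$, which proves the error bound.

It remains to evaluate $\mathcal T_t\hat V_{t+1}$ at a node $s$. Write $\hat V_{t+1}(s)=\max_r(\alpha_rs+\delta_r)$, with $2n_g+2$ pieces. The required value is the infimum of
$$\sum_j\gamma_j\big\{\vartheta_j+\mu_j^\top\omega_j+(\Sigma_j+\mu_j\mu_j^\top)\bullet\Omega_j\big\}$$
subject to, for all $j$ and $r$,
$$\lambda_{jr}\ge0,\qquad\begin{pmatrix}\Omega_j&\frac12(\omega_j-\alpha_ra_t+E^\top\lambda_{jr})\\ \frac12(\omega_j-\alpha_ra_t+E^\top\lambda_{jr})^\top&\vartheta_j-\alpha_rs-\delta_r-f^\top\lambda_{jr}\end{pmatrix}\succeq0.$$
This is the standard dual used by Hanasusanto et al. (2015) and by Ning and You. Dualizing the moment constraints leaves no gap, by the minimax theorem on the weakly compact set of distributions on $\mathbb W$. It leads to the conditions $\vartheta_j+\omega_j^\top w+w^\top\Omega_jw\ge\alpha_r(s+a_t^\top w)+\delta_r$ on $\mathbb W$, with $\Omega_j\succeq0$. Convex quadratic programming duality turns these into the displayed inequalities.

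(b) Given positive integers $\ell_1,\dots,\ell_n$, use the shift system of Appendix C with $T=d=n$, $\mathbb W=\prod_j[-\ell_j,\ell_j]$ and $\mathcal D_t=\mathcal D(0,\operatorname{diag}(\ell_j^2))$.

Among mean-zero distributions on $[-\ell_j,\ell_j]$, the fair distribution on the endpoints maximizes the expectation of every convex function. It is a marginal of the uniform distribution on the vertices of $\mathbb W$, which lies in $\mathcal D_t$. Thus $V_0(s)=\mathbb E(s+Y)^+$, where $Y=\sum_j\pm\ell_j$ has independent fair signs. For $\varepsilon=1/2$, symmetry gives $\eta=\mathbb E|Y|$.

Appending $\ell_{n+1}=1$ increases this value by exactly $\mathbb P(Y=0)$. Two evaluations to the stated accuracy therefore determine $2^n\mathbb P(Y=0)$. This is the number of solutions of the partition problem, which is #P-hard to compute. The hardness of evaluating $\mathbb E|Y|$ was shown by Gopalan et al. (2015). □

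## Appendix E. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** We follow the shifting argument of Chisci et al. (2001). The candidate solution at time $k+1$ has predictions
$$\tilde z_{l|k+1}=z^*_{l+1|k}+\Phi^lw_k.$$
Its predicted inputs differ from the old ones by $K\Phi^lw_k$. The input constraints therefore hold by the definition of the Pontryagin difference.

Consider a state constraint with $T>k+1$ and an unchanged record. Its first term increases by $a_k^\top w_k$. If $k<T_0$, the term $\rho_k\ge a_k^\top w_k$ leaves the sum, while $S_{k+1}=S_k=0$. If $k\ge T_0$, the increase is cancelled by $S_{k+1}-S_k$. In both cases the constraint still holds. For a replaced record, it holds by (R2). This proves recursive feasibility, and the input constraint for $l=0$ gives $u_k\in\mathbb U$.

The cost of the candidate gives $J_{k+1}\le J_k-c_k^\top\Psi c_k$, where $c_k=c^*_{0|k}$. Hence $c_k\to0$. Since $\Phi$ is Schur stable,
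$$x_k-\sum_{t<k}\Phi^{k-1-t}w_t=\Phi^kx_0+\sum_{t<k}\Phi^{k-1-t}Bc_t\to0.$$
The sum on the left lies in $R_\infty$. □

**Proof of Theorem 4.** Let $(U^{(k)},\beta_k,\pi_k)$ be the record used at time $k$. By (R1), $\pi_k=\pi_{T_0}=:\pi$ throughout the window. Define
$$Y_k=U^{(k)}_k(S_k-\beta_k)\quad(T_0\le k<T),\qquad Y_T=(S-\beta_{T-1})^+.$$
The initialization and (R1) give $Y_{T_0}=\varepsilon\pi$.

By (R1), or by the terminal condition of Definition 4 when $k+1=T$,
$$Y_{k+1}\le U^{(k)}_{k+1}(S_k-\beta_k+a_k^\top w_k).$$
The record at time $k$ is $\mathcal F_k$-measurable. The hypothesis on $w_k$ and Definition 4 therefore give $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k$. Consequently, $\mathbb E[Y_T\mid\mathcal F_{T_0}]\le\varepsilon\pi$.

The constraint for target $T$ in (13) at time $T-1$ implies
$$X:=[H]_ix_T-[h]_i\le S-\beta_{T-1}-\pi.$$
Hence $(X+\pi)^+\le Y_T$. Since $\pi$ is $\mathcal F_{T_0}$-measurable, we may choose $\beta=-\pi$ in the conditional version of (2). This yields
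$$\mathrm{CVaR}_\varepsilon(X\mid\mathcal F_{T_0})\le-\pi+\varepsilon^{-1}\mathbb E[Y_T\mid\mathcal F_{T_0}]\le0.$$
Thus $\mathbb P(X>0\mid\mathcal F_{T_0})\le\varepsilon$, and taking expectations gives the last claim. □

## References

Aolaritei, L., Fochesato, M., Lygeros, J., & Dörfler, F. (2023). Wasserstein tube MPC with exact uncertainty propagation. *IEEE Conference on Decision and Control*.

Austern, M., & Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv preprint.

Bartos, M., Didier, A., Sieber, J., Köhler, J., & Zeilinger, M. N. (2025). Stochastic MPC with online-optimized policies and closed-loop guarantees. arXiv:2502.06469.

Bäuerle, N., & Ott, J. (2011). Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 74.

Bentkus, V. (2004). On Hoeffding's inequalities. *Annals of Probability*, 32.

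Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Annals of Probability*, 10.

Carter, A., & Pollard, D. (2004). Tusnády's inequality revisited. *Annals of Statistics*, 32.

Chisci, L., Rossiter, J. A., & Zappa, G. (2001). Systems with persistent disturbances: predictive control with restricted constraints. *Automatica*, 37.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3.

Goldstein, L., & Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability*, 7.

Gopalan, P., Nisan, N., & Roughgarden, T. (2015). Public projects, Boolean functions, and the borders of Border's theorem. *ACM Conference on Economics and Computation*.

Hanasusanto, G. A., Kuhn, D., Wallace, S. W., & Zymler, S. (2015). Distributionally robust multi-item newsvendor problems with multimodal demand distributions. *Mathematical Programming*, 152.

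Hewing, L., Wabersich, K. P., & Zeilinger, M. N. (2020). Recursively feasible stochastic model predictive control using indirect feedback. *Automatica*, 119.

Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research*, 30.

Kouvaritakis, B., Cannon, M., Raković, S. V., & Cheng, Q. (2010). Explicit use of probabilistic distributions in linear predictive control. *Automatica*, 46.

Nemirovski, A., & Shapiro, A. (2006). Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 17.

Ning, C., & You, F. (2021). Online learning based risk-averse stochastic MPC of constrained linear uncertain systems. *Automatica*, 125, 109402. arXiv:2011.11441.

Rio, E. (2017). About the conditional value at risk of partial sums. *Comptes Rendus Mathématique*, 355.

Rockafellar, R. T., & Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2.

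Schießl, J., Ou, R., Baumann, M. H., Faulwasser, T., & Grüne, L. (2026). Closed-loop analysis of linear stochastic MPC with risk-averse constraints. arXiv:2604.11183.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8.

Stamouli, C., Tsiamis, A., Morari, M., & Pappas, G. J. (2022). Adaptive stochastic MPC under unknown noise distribution. arXiv:2204.01107.

Sun, J., Cescon, R., Bartos, M., & Zeilinger, M. N. (2026). Distributionally robust indirect-feedback stochastic MPC with Gelbrich ambiguity sets. arXiv:2611.13986.

Van Parys, B. P. G., Kuhn, D., Goulart, P. J., & Morari, M. (2016). Distributionally robust control of constrained stochastic systems. *IEEE Transactions on Automatic Control*, 61.

Wang, K., & Gros, S. (2021). Recursive feasibility of stochastic model predictive control with mission-wide probabilistic constraints. *IEEE Conference on Decision and Control*.

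Wu, J., & Ning, C. (2025). Distributionally robust model predictive control with mixture of Gaussian processes. arXiv:2502.05448.
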